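\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Elastic net coefficients approximate all continuous mappings]
{Elastic net coefficients approximate all continuous mappings on the open simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The elastic net can be written as a strongly convex problem with three objectives, so that the trained model depends continuously on a weight in a $2$-simplex. We determine how much more can be said about this dependence. On any compact set of positive weights, every continuous mapping into $\R^k$ is a uniform limit of the first $k$ coefficients of elastic nets with only $k+4$ observations and many predictors of norm at most one. If the responses stay bounded, the limits are exactly the Lipschitz mappings for which the positive and negative sets of each component are a positive distance apart.

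We deduce three worst-case bounds for normalized datasets. On a fixed triangle of positive weights with $\ell_1$-coefficient less than one, B\'ezier simplex approximation with $N$ control points has error $\Theta(N^{-1/2})$, whether or not the triangle is subdivided into smaller ones. A hyper-parameter search that sees only training results from this triangle needs $\Theta(\delta^{-2})$ trainings for accuracy $\delta$. Approximating the entire Pareto set within a small $\delta$ needs $\Omega(\ep^{-1}\delta^{-2})$ control points, where $\ep$ is the convexity parameter, and this is sharp up to a logarithmic factor.
\end{abstract}
\maketitle

\section{Introduction}
A multi-objective optimization problem asks for the Pareto set of a mapping, which describes every optimal trade-off among its components. When the components are strongly convex functions on $\R^n$, minimizing their weighted sums parametrizes the Pareto set by the simplex of weights. This parametrization is of class $C^{r-1}$ for $C^r$ objectives \cite{HHIKT,HI}. Mizota, Hamada and Ichiki \cite{MHI} proved that it is continuous without any differentiability assumption. Hence it can be approximated by a B\'ezier simplex \cite{Kob}.

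The application in \cite{MHI} is the elastic net \cite{ZH}, regarded as a problem with three objectives. A B\'ezier simplex is fitted to a few trained models and then replaces the elastic net in hyper-parameter search. In the experiments, the Pareto set was harder to fit than the Pareto front. The discussion in \cite[Section~5.5]{MHI} suggests that the cause is non-smooth points of the coefficients which vanish in the objective values. It also expects that subdividing the simplex will lower the required degree and sample size. Since the elastic net is a very special problem, one may hope for a theorem that improves on continuity and guarantees such savings.

Earlier work leaves room for this hope. The coefficients are piecewise rational in the hyper-parameters \cite{BKST} and satisfy Lipschitz estimates \cite{FS}. The exact lasso path can have exponentially many pieces, but $O(\tau^{-1/2})$ solutions approximate it on a fixed range with relative duality gap $\tau$ \cite{MY}. For general parametrized problems, a matching lower bound is given in \cite{GLMS}; see \cite{BGL} for several parameters and \cite{NLFST} for other losses and validation errors. These bounds count solutions that are reused unchanged at nearby parameters. They do not restrict polynomial approximation, which is indeed much more efficient for smooth paths \cite{DGG}.

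In this paper, we show that finitely many coefficients of an elastic net can imitate an arbitrary continuous mapping on a compact set of positive weights, and we identify exactly which mappings remain when the responses are bounded. We know of no earlier description of these limits. It follows that, in the worst case, higher degree, triangular subdivision and adaptive sampling all fail to improve on the rate of a plain grid.

Section~\ref{sec:main} states the main result (Theorem~\ref{thm:main}). After two lemmas in Section~\ref{sec:pre}, it is proved in Section~\ref{sec:proof}. Section~\ref{sec:app} contains the bounds for B\'ezier simplex fitting and hyper-parameter search (Theorems~\ref{thm:sub}--\ref{thm:search}), and Section~\ref{sec:con} concludes.

\section{Main result}\label{sec:main}
We write $\norm{\cdot}$ for the Euclidean norm, $\abs{\cdot}$ for the $\ell_1$-norm, and $\Lip(F)$ for the Lipschitz constant of $F$ in Euclidean norms. Set
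\[
\Delta^2=\{w\in\R^3\mid w_1+w_2+w_3=1,\ w_i\ge0\},\qquad
U=\{w\in\Delta^2\mid w_1>0,\ w_2>0\}.
\]

A \emph{dataset} with $m$ observations and $n$ predictors is a pair $(X,y)\in\R^{m\times n}\times\R^m$ such that every column $X_j$ satisfies $\norm{X_j}\le1$. It is \emph{normalized} if also $\norm{y}\le1$. Here the customary factor $1/\sqrt m$ is absorbed into $X$ and $y$. Thus standardized data are normalized, and so are data with raw entries in $[0,1]$ as in \cite{MHI}.

Fix $0<\ep\le1$. Following \cite{MHI}, set
\[
f_1(\theta)=\tfrac12\norm{X\theta-y}^2,\quad f_2(\theta)=\abs{\theta},\quad
f_3(\theta)=\tfrac12\norm{\theta}^2,\quad \tilde f_i=f_i+\ep f_3 .
\]
The \emph{Pareto set} $X^*(\tilde f)$ of $\tilde f=(\tilde f_1,\tilde f_2,\tilde f_3)$ consists of the points of $\R^n$ at which no $\tilde f_i$ can be lowered without raising another. For $w\in\Delta^2$, let $\theta^*(w)$ be the unique minimizer of $\sum_iw_i\tilde f_i$, and let $v(w)$ be the minimum value. If $w_1=0$, then $\theta^*(w)=0$. Otherwise $\sum_iw_i\tilde f_i=w_1g_{\mu,\lambda}$, where
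\begin{equation}\label{eq:g}
g_{\mu,\lambda}=f_1+\mu f_2+\lambda f_3,\qquad
\mu=\frac{w_2}{w_1},\qquad \lambda=\frac{w_3+\ep}{w_1}.
\end{equation}
The pairs obtained in this way are those with $\mu\ge0$ and $\lambda\ge\ep(1+\mu)$. The weight is recovered by $w_1=(1+\ep)/(1+\mu+\lambda)$ and $w_2=\mu w_1$.

\begin{theorem}[{\cite[Proposition~1]{MHI}}]\label{thm:known}
For every dataset, $\theta^*$ is a continuous surjection from $\Delta^2$ onto $X^*(\tilde f)$.
\end{theorem}

\begin{definition}
Let $W\subset\Delta^2$ and $\phi:W\to\R^k$. A sequence of datasets \emph{realizes} $\phi$ if the corresponding mappings $(\theta^*_1,\dots,\theta^*_k)$ converge to $\phi$ uniformly on $W$. The sizes of the datasets may vary. The mapping $\phi$ is \emph{sign-separated} if there is $d>0$ such that $\norm{w-w'}\ge d$ whenever $\phi_j(w)>0>\phi_j(w')$ for some $j$.
\end{definition}

The first part of our main result is a converse to the continuity in Theorem~\ref{thm:known}.

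\begin{theorem}\label{thm:main}
Let $W\subset U$ be non-empty and compact, and let $\phi:W\to\R^k$.
\begin{enumerate}
\item Some sequence of datasets realizes $\phi$ if and only if $\phi$ is continuous.
\item Some sequence of datasets with bounded $\norm y$ realizes $\phi$ if and only if $\phi$ is Lipschitz and sign-separated.
\item Suppose that $w_2<w_1$ on $W$. There is $c>0$, depending only on $W$ and $\ep$, such that normalized datasets realize $\phi$ whenever its components are non-negative, $\abs\phi\le c$ and $\Lip(\phi)\le c$.
\end{enumerate}
In each case, the realizing datasets can be chosen to have $k+4$ observations.
\end{theorem}

\begin{remark}
By exhausting $U$ with compact sets, (1) gives locally uniform approximation of every continuous mapping on $U$, and likewise on the open simplex. This includes the weighted-sum parametrization of any unconstrained strongly convex problem with three objectives. Moreover, the squared prediction error at the test observation $((1,0,\dots,0),0)$ is $(\theta_1^*)^2$. Hence every continuous function $W\to[0,\infty)$ is a uniform limit of validation errors of elastic nets trained on five observations.
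\end{remark}

\begin{remark}
The restriction in (3) cannot be dropped. For a normalized dataset we have $\abs{\ip{X_j}{y}}\le1$, so $\theta^*(w)=0$ whenever $w_2\ge w_1$.
\end{remark}

\section{Preliminaries for the proof of Theorem~\ref{thm:main}}\label{sec:pre}
Both lemmas in this section are of a standard kind (cf.\ \cite{FS,MY,NLFST}). We prove them because we need constants independent of $m$ and $n$. For $\mu,\lambda>0$, the minimizer $\theta$ of $g_{\mu,\lambda}$ and its residual $r=y-X\theta$ satisfy
\begin{equation}\label{eq:kkt}
X^\top r-\lambda\theta=\mu s
\quad\text{for some $s\in[-1,1]^n$ with $\ip s\theta=\abs\theta$}.
\end{equation}
Comparison with $g_{\mu,\lambda}(0)$ gives
\begin{equation}\label{eq:apriori}
\norm r^2+2\mu\abs\theta+\lambda\norm\theta^2\le\norm y^2 .
\end{equation}

\begin{lemma}\label{lem:lip}
Let $(\theta,r)$ and $(\theta',r')$ correspond to positive pairs $(\mu,\lambda)$ and $(\mu',\lambda')$, and set $\nu=\mu/\mu'$. Then
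\begin{equation}\label{eq:lip}
\norm{r-r'}^2+\lambda\norm{\theta-\theta'}^2
\le\Bigl((\nu-1)^2+\frac{(\nu\lambda'-\lambda)^2}{\lambda\lambda'}\Bigr)\norm y^2 .
\end{equation}
In particular, on a compact set $W\subset U$, the mappings $\theta^*$, $y-X\theta^*$ and $\tilde f\circ\theta^*$ are bounded and Lipschitz, with constants depending only on $W$, $\ep$ and a bound for $\norm y$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
The vectors $s,s'$ in \eqref{eq:kkt} satisfy $\mu\ip{s-s'}{\theta-\theta'}\ge0$. Since $X(\theta-\theta')=r'-r$, this reads
\[
\norm{r-r'}^2+\lambda\norm{\theta-\theta'}^2
\le(\nu-1)\ip{r'}{r-r'}+(\nu\lambda'-\lambda)\ip{\theta'}{\theta-\theta'} .
\]
The Cauchy--Schwarz inequality and \eqref{eq:apriori} yield \eqref{eq:lip}. The last assertion follows from \eqref{eq:apriori} and \eqref{eq:lip}. For $f_2$, we also use the identity $\mu\abs\theta=\ip{y-r}{r}-\lambda\norm\theta^2$, which comes from \eqref{eq:kkt}.
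\end{proof}

From now on, we describe positive hyper-parameters by
\[
p=(a,b)=(\mu,\mu/\lambda)\in(0,\infty)^2 ,
\]
and denote the minimizer, its residual and the minimum value of $g_{\mu,\lambda}$ by $\theta(p)$, $r(p)$ and $V(p)$. The change of coordinates $p(w)=(w_2/w_1,\,w_2/(w_3+\ep))$ is bi-Lipschitz on compact subsets of $U$. Its advantage is that the dual objective $D$ below is affine in $p$.

\begin{lemma}\label{lem:gap}
Let $u\in\R^m$ satisfy $X^\top u=s+t$, where $s\in[-1,1]^n$ and $t\in\R^n$. Set $D=\ip yu-\frac a2\norm u^2-\frac b2\norm t^2$. For any $\vartheta\in\R^n$, the number
\[
G(\vartheta)=\tfrac12\norm{y-X\vartheta-au}^2+\tfrac\lambda2\norm{\vartheta-bt}^2
+\mu\bigl(\abs\vartheta-\ip s\vartheta\bigr)
\]
satisfies
\[
\tfrac12\norm{r(p)-au}^2+\tfrac\lambda2\norm{\theta(p)-bt}^2\le V(p)-aD\le G(\vartheta).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Expanding the squares and using $a=\lambda b=\mu$, we get $G=g_{\mu,\lambda}-aD$. Hence $V(p)-aD=G(\theta(p))\le G(\vartheta)$. The last term of $G$ is non-negative, which gives the first inequality.
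\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We begin with a quantitative statement, which also controls the objective values. Let $Q\subset(0,\infty)^2$ be non-empty and compact, let $\bar a$ be the maximum of $a$ on $Q$, and let $\sigma>0$. Write $\mathbf 1=(1,\dots,1)$. A triple $(\phi,s,\psi)$ of mappings $\phi:Q\to\R^k$, $s:Q\to[-1,1]^k$ and $\psi\in C^2(\R^2)$ is \emph{$\sigma$-admissible} if the following hold for all $p,q\in Q$.
\begin{itemize}
\item[(A1)] $\abs{\phi(p)}$, $\norm{s(p)-\mathbf 1}$, $\Lip(\phi)$ and $\Lip(s)$ are at most $\sigma$.
\item[(A2)] $\ip{\phi(q)}{s(q)}=\abs{\phi(q)}$ and $\ip{\phi(q)}{s(q)-s(p)}\le\sigma^2\norm{p-q}^2$.
\item[(A3)] $\abs\psi$, $\norm{\nabla\psi}$ and the operator norm of the Hessian of $\psi$ are at most $1/2$ on $\R^2$.
\end{itemize}
If the components of $\phi$ are non-negative, then $s=\mathbf 1$ satisfies all the conditions on $s$.

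\begin{proposition}\label{prop}
Let $0<\beta<1$. There are constants $C_1\ge1$, $\kappa>0$ and polynomials $P_1,P_2$, depending only on $(Q,\beta,\sigma)$, and a constant $C_0$, depending only on $(Q,\beta)$, with the following property. To every $k\ge1$, every $\sigma$-admissible triple and every $0<h\le1$, one can assign a dataset with $k+4$ observations, at most $k+C_1h^{-4}$ predictors and
\begin{equation}\label{eq:y}
\norm y\le\bar a/\beta+C_0\sigma(1+\sigma),
\end{equation}
such that the following hold for all $p=(a,b)\in Q$.
\begin{itemize}
\item[(i)] $\norm{(\theta_1(p),\dots,\theta_k(p))-\phi(p)}\le C_1h$.
\item[(ii)] With $\psi_b=\partial\psi/\partial b$, we have
\begin{align*}
\abs{f_3(\theta(p))-P_1(p)+\kappa b^2\psi_b(p)}&\le C_1h,\\
\abs{V(p)-P_2(p)-\kappa a\psi(p)}&\le C_1h^2 .
\end{align*}
\item[(iii)] For fixed $k$ and $h$, all the datasets have the same size and the same $y$. If two triples have the same $\psi$, and their $\phi$ and $s$ agree on $\{q\in Q\mid\norm{p-q}^2\le C_1h\}$, then their datasets have the same $\theta(p)$ and $r(p)$.
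\end{itemize}
\end{proposition}

Let us first deduce the main result from this proposition.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We identify $W$ with $Q=p(W)$ and start with (2). Suppose that datasets with bounded $\norm y$ realize $\phi$. Then $\phi$ is Lipschitz by Lemma~\ref{lem:lip}. If $\phi_j(p)>0>\phi_j(q)$, then $\theta_j(p)>0>\theta_j(q)$ for some dataset of the sequence. By \eqref{eq:kkt},
\[
\norm{r(p)-r(q)}\ge\ip{X_j}{r(p)-r(q)}\ge2\min_Qa .
\]
Since the residuals are uniformly Lipschitz, $\norm{p-q}$ is bounded below by a positive constant. Thus $\phi$ is sign-separated.

Conversely, let $\phi$ be Lipschitz and sign-separated on $Q$, with separation $d$. Set $s_j=1$ if $\phi_j\ge0$ everywhere, and otherwise set
\[
s_j(p)=\min\bigl\{1,\max\{-1,\ 6\dist(p,\{\phi_j<0\})/d-3\}\bigr\}.
\]
This function is Lipschitz. If $\phi_j(q)\ne0$, it equals the sign of $\phi_j(q)$ within distance $d/3$ of $q$. Hence $\ip{\phi(q)}{s(q)-s(p)}\le18\abs{\phi(q)}\norm{p-q}^2/d^2$, and $(\phi,s,0)$ is $\sigma$-admissible for large $\sigma$. Letting $h\to0$ in Proposition~\ref{prop} proves (2).

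In (1), continuity is necessary by Theorem~\ref{thm:known}. For sufficiency, approximate $\phi$ uniformly by a Lipschitz mapping, and apply $x\mapsto\operatorname{sign}(x)\max\{\abs x-\tau,0\}$ to each component, with a small $\tau>0$. The result is Lipschitz, sign-separated and close to $\phi$, so (2) applies.

In (3), we have $\bar a<1$. Choose $\beta\in(\bar a,1)$, and then $\sigma$ so small that the right side of \eqref{eq:y} is at most $1$. If $c$ is small, then $(\phi,\mathbf 1,0)$ is $\sigma$-admissible, and we again let $h\to0$.
\end{proof}

To prove Proposition~\ref{prop}, we prescribe a dual solution $u(p)$ which encodes $\phi$. Three correcting coordinates make the three terms of the dual objective independent of $\phi$. This puts the points $u(p)$ in convex position, and the normals of supporting hyperplanes become the remaining predictors. Recovering a convex object from prescribed points and normals is the idea of convex interpolation (see, e.g., \cite{THG}). Each new predictor is repeated many times. The copies share their coefficient equally \cite{ZH}, which makes their $\ell_2$-penalty negligible.

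\begin{proof}[Proof of Proposition~\ref{prop}]
In Steps 1--3, the constants in $O(\cdot)$ depend only on $Q$ and $\beta$. Set $\gamma=\sqrt{1-\beta^2}$ and $H(p)=\frac12\norm p^2+\psi(p)$, with partial derivatives $H_a,H_b$. Let $\kappa=M\sigma^2$, where $M\ge1$ will be chosen in Step~2. We denote the standard basis of $\R^{k+4}$ by $e_0,\dots,e_{k+3}$.

\emph{Step 1: the dual solution.}
Define functions on $Q$ by
\begin{gather*}
t_j=\frac{\phi_j}b,\quad u_j=\frac{s_j+t_j-1}\gamma\quad(1\le j\le k),\qquad
u_{k+1}=\sigma(H-aH_a-bH_b),\\
R_1=2\kappa H_b+\sum_{j=1}^kt_j^2,\qquad
R_2=2\kappa H_a+\sum_{j=1}^{k+1}u_j^2-\frac{R_1}{\gamma^2}.
\end{gather*}
By (A1) and (A3), the mappings $(t_1,\dots,t_k)$ and $(u_1,\dots,u_{k+1})$ have norms and Lipschitz constants $O(\sigma)$. Hence $\abs{R_i}$ and $\Lip(R_i)$ are $O(M\sigma^2)$. For $M$ larger than a constant, we have $\abs{R_i}\le\frac34M^2\sigma^2$, and we can set
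\[
t_0=\sqrt{M^2\sigma^2-R_1},\quad u_0=\frac{t_0}\gamma,\quad
u_{k+2}=\sqrt{M^2\sigma^2-R_2},\quad u_{k+3}=\frac1\beta .
\]
The square roots are at least $M\sigma/2$, so their Lipschitz constants are at most $\Lip(R_i)/(M\sigma)$. Therefore $t=(t_0,\dots,t_k)$ and $u=(u_0,\dots,u_{k+3})$ satisfy
\begin{equation}\label{eq:tu}
\Lip(t)+\Lip(u)=O(\sigma)\quad\text{uniformly in $M$}.
\end{equation}
With a number $Y$ to be chosen in Step~3, set
\[
X_j=\gamma e_j+\beta e_{k+3}\quad(0\le j\le k),\qquad y=M\sigma e_{k+1}+Ye_{k+3}.
\]
Each $X_j$ is a unit vector. With the convention $s_0=1$, we have
\begin{equation}\label{eq:Xu}
\ip{X_j}{u}=s_j+t_j\qquad(0\le j\le k).
\end{equation}
The definitions also give
\begin{equation}\label{eq:three}
\begin{gathered}
\ip yu=Y/\beta+\kappa(H-aH_a-bH_b),\\
\tfrac12\norm u^2=c_1-\kappa H_a,\qquad \tfrac12\norm t^2=c_2-\kappa H_b,
\end{gathered}
\end{equation}
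where $2c_1=M^2\sigma^2(1+\gamma^{-2})+\beta^{-2}$ and $2c_2=M^2\sigma^2$.

\emph{Step 2: convex position.}
For $p\in Q$ and $q=(a',b')\in Q$, set
\begin{align*}
D_q(p)&=\ip y{u(p)}-\tfrac{a'}2\norm{u(p)}^2-\tfrac{b'}2\norm{t(p)}^2,\\
z(q)&=y-a'u(q)-b'\sum_{j=0}^kt_j(q)X_j .
\end{align*}
By \eqref{eq:three},
\begin{equation}\label{eq:D}
D_q(p)=Y/\beta-c_1a'-c_2b'+\kappa\bigl(H(p)+\ip{\nabla H(p)}{q-p}\bigr).
\end{equation}
The Hessian of $H$ has eigenvalues in $[1/2,3/2]$. Thus $D_q(q)-D_q(p)$ lies between $\frac14\kappa\norm{p-q}^2$ and $\frac34\kappa\norm{p-q}^2$. From \eqref{eq:Xu} and the identity $2\ip x{x-x'}=\norm x^2-\norm{x'}^2+\norm{x-x'}^2$, we obtain
\begin{multline*}
\ip{z(q)}{u(q)-u(p)}=D_q(q)-D_q(p)-\tfrac{a'}2\norm{u(q)-u(p)}^2\\
-\tfrac{b'}2\norm{t(q)-t(p)}^2-\ip{\phi(q)}{s(q)-s(p)} .
\end{multline*}
By \eqref{eq:tu} and (A2), each of the last three subtracted terms is non-negative and is $O(\sigma^2\norm{p-q}^2)$, uniformly in $M$. Since $\kappa=M\sigma^2$, we can fix $M$, depending only on $Q$ and $\beta$, so that
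\begin{equation}\label{eq:key}
\sigma^2\norm{p-q}^2\le\ip{z(q)}{u(q)-u(p)}\le\kappa\norm{p-q}^2
\end{equation}
for all $p,q\in Q$ and every $Y$.

\emph{Step 3: the dataset.}
Now that $M$ is fixed, $\norm{u-e_{k+3}/\beta}=O(\sigma)$. The $\ell_1$-bound in (A1) gives $\abs t=O(\sigma)$. Hence $z(q)$ differs from $(Y-a'/\beta)e_{k+3}$ by a vector of norm $O(\sigma)$. For $Y\ge\bar a/\beta$, it follows that
\[
\ip{z(q)}{u(p)}-\norm{z(q)}\ge(Y-a'/\beta)(1/\beta-1)-O(\sigma(1+\sigma)).
\]
Take $Y=\bar a/\beta+C\sigma(1+\sigma)$, with $C=C(Q,\beta)$ so large that the right side is positive. Then \eqref{eq:y} holds. Set
\[
\ell(q)=\ip{z(q)}{u(q)}>0,\qquad x_q=z(q)/\ell(q).
\]
By the choice of $Y$ and \eqref{eq:key},
\begin{equation}\label{eq:atom}
\norm{x_q}<1,\qquad 0<\ip{x_q}{u(p)}\le1-\frac{\sigma^2\norm{p-q}^2}{\ell(q)}
\qquad(p,q\in Q).
\end{equation}
Fix a set $Q_h\subset Q$ of $O(h^{-2})$ points, depending only on $Q$ and $h$, that comes within distance $h$ of every point of $Q$. Let $J=\lceil h^{-2}\rceil$. The columns of $X$ are $X_1,\dots,X_k,X_0$, followed by $J$ copies of $x_q$ for each $q\in Q_h$. This is a dataset of the required size.

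\emph{Step 4: the estimates.}
From here on, constants may also depend on $\sigma$, but not on $k$, $h$ or the triple. In particular, $\ell(q)=O(1)$. Fix $p\in Q$, and let $\hat t\in\R^n$ have entry $t_j(p)$ at the column $X_j$ $(0\le j\le k)$ and zeros elsewhere. By \eqref{eq:Xu} and \eqref{eq:atom}, $X^\top u(p)-\hat t\in[-1,1]^n$. So Lemma~\ref{lem:gap} applies to $u(p)$ and $\hat t$, with $D=D_p(p)$.

Choose $q=(a',b')\in Q_h$ with $\norm{p-q}\le h$. Let $\vartheta$ have entry $b't_j(q)$ at $X_j$ $(0\le j\le k)$, entry $\ell(q)/J$ at each of the $J$ copies belonging to $q$, and zeros elsewhere. Then $y-X\vartheta=a'u(q)$, and
\begin{align*}
G(\vartheta)={}&\tfrac12\norm{a'u(q)-au(p)}^2
+\tfrac\lambda2\bigl(\norm{b't(q)-bt(p)}^2+\ell(q)^2/J\bigr)\\
&+\mu\ip{\phi(q)}{s(q)-s(p)}+\mu\ip{z(q)}{u(q)-u(p)} .
\end{align*}
This is $O(h^2)$ by \eqref{eq:tu}, (A2) and \eqref{eq:key}. Lemma~\ref{lem:gap} now gives
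\begin{equation}\label{eq:close}
\begin{gathered}
\norm{\theta(p)-b\hat t}=O(h),\qquad \norm{r(p)/a-u(p)}=O(h),\\
V(p)=aD_p(p)+O(h^2).
\end{gathered}
\end{equation}
This proves (i). Together with \eqref{eq:three} and \eqref{eq:D}, it proves (ii) with
\[
P_1=b^2(c_2-\kappa b),\qquad
P_2=a\bigl(Y/\beta-c_1a-c_2b+\tfrac\kappa2(a^2+b^2)\bigr).
\]

Finally, let $C_1$ be large. If $q\in Q_h$ and $\norm{p-q}^2>C_1h$, then \eqref{eq:atom} and \eqref{eq:close} give $\abs{\ip{x_q}{r(p)}}<a=\mu$. By \eqref{eq:kkt}, $\theta(p)$ vanishes at the copies belonging to $q$. It is therefore the unique minimizer of the problem with all such columns deleted, extended by zeros. The vector $x_q$ depends on the triple only through $\phi(q)$, $s(q)$ and $\psi$, while $y$ and $X_0,\dots,X_k$ do not depend on it. Hence the two triples in (iii) give the same reduced problem, which proves (iii).
\end{proof}

\section{Application to B\'ezier simplex fitting}\label{sec:app}
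A \emph{B\'ezier simplex} of degree $d$ on a triangle is a polynomial mapping of degree at most $d$, written in the Bernstein basis. Its $\binom{d+2}2$ coefficient vectors are its \emph{control points}, and its image lies in their convex hull.

In this section, $W$ is a fixed non-degenerate closed triangle in $\{w\in U\mid w_2<w_1\}$. Implied constants may depend on $W$ and $\ep$, except in Section~\ref{sec:width}, where they are absolute.

The three lower bounds use the same bumps. In each proof, $Q$ has non-empty interior and $\bar a<1$, and we fix $\beta$ and $\sigma$ so that the right side of \eqref{eq:y} is at most $1$. Fix a smooth function $\chi\ge0$, supported in the open unit disc, that satisfies the bounds in (A3) and $\chi(0)>0$. For small $\rho>0$, choose $K\asymp\rho^{-2}$ disjoint closed discs $Z_1,\dots,Z_K\subset Q$ of radius $2\rho$, with centers $p_i$. Set $\chi_i(p)=\chi((p-p_i)/\rho)$.

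\subsection{Degree and subdivision}
For a mapping $F$ from $W$ to a Euclidean space, set
\[
E_N(F)=\inf\ \max_l\ \sup_{w\in T_l}\norm{F(w)-B_l(w)} .
\]
The infimum is over all finite families of triangles $T_l$ with union $W$ and B\'ezier simplices $B_l$ on $T_l$, with at most $N$ control points in total. The shapes and degrees are arbitrary, and the pieces need not agree along edges.

\begin{theorem}\label{thm:sub}
With suprema taken over all normalized datasets, we have for $N\ge1$
\[
\sup E_N(\theta^*)\asymp N^{-1/2},\quad
\sup E_N(\tilde f\circ\theta^*)\asymp N^{-1/2},\quad
\sup E_N(v)\asymp N^{-1}.
\]
For each $N$, one dataset with five observations and $O(N^2)$ predictors gives all three lower bounds. The first two upper bounds are achieved by piecewise constant mappings, and also by a single B\'ezier simplex.
\end{theorem}

The lower bounds come from counting connected components, in the spirit of \cite{War}. We use the following case of \cite[Theorem~3]{Mil}: a subset of $\R^2$ defined by non-strict polynomial inequalities whose degrees sum to at most $d$ has at most $\binom{d+2}2$ connected components.

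\begin{lemma}\label{lem:osc}
Let $R=A/A'$, where $A,A'$ are polynomials of degree at most $d_0$ and $A'>0$ on $W$. Let $F:W\to\R$ and $\tau>0$. Suppose that $W$ contains $K$ disjoint compact sets such that $F-R\le\tau$ on the boundary of each (in the plane of $W$), and $F-R\ge4\tau$ at some point of each. If $K>\binom{d_0+5}2N$, then $E_N(F)\ge\tau$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
Suppose that pieces $B_l$ of degrees $d_l$, with at most $N$ control points, have error at most $\tau$. The sets
\[
S_l=\{w\in T_l\mid(B_l(w)-3\tau)A'(w)-A(w)\ge0\}
\]
avoid the boundaries of the $K$ compact sets, but their union meets each of these sets. Hence each compact set contains a component of some $S_l$. Since $T_l$ is defined by three linear inequalities,
\[
K\le\sum_l\binom{d_l+d_0+5}2\le\binom{d_0+5}2\sum_l\binom{d_l+2}2\le\binom{d_0+5}2N,
\]
which is a contradiction.
\end{proof}

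\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Apply Proposition~\ref{prop} with $Q=p(W)$, $k=1$ and the admissible triple
\[
\phi=\sigma\rho\sum_i\chi_i,\qquad s=1,\qquad\psi=\rho^2\sum_i\chi_i .
\]
Since $v=w_1V$ and $w_1a=w_2$, we have at $p=p(w)$
\begin{align*}
\theta_1^*&=\phi+O(h),\\
\tilde f_3\circ\theta^*-(1+\ep)P_1&=-(1+\ep)\kappa b^2\psi_b+O(h),\\
v-w_1P_2&=\kappa w_2\psi+O(h^2).
\end{align*}
The subtracted functions are fixed rational functions of $w$ with positive denominators on $W$. The three main terms on the right vanish on each $\partial Z_i$. Since $\chi(0)>0$ and $\partial\chi/\partial b$ is negative somewhere, their maxima on $Z_i$ are at least $5c\rho$, $5c\rho$ and $5c\rho^2$, for a constant $c>0$.

Let $h$ be a small constant multiple of $\rho$, so that the error terms are at most $c\rho$, $c\rho$ and $c\rho^2$. Let $\rho$ be a small constant multiple of $N^{-1/2}$, so that $K/N$ is large. Lemma~\ref{lem:osc}, applied to the preimages of the $Z_i$ in $W$, gives the three lower bounds. The number of predictors is $O(h^{-4})=O(N^2)$.

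For the upper bounds, recall from Lemma~\ref{lem:lip} that $\theta^*$ and $F=\tilde f\circ\theta^*$ are uniformly bounded and Lipschitz on $W$. We may assume $N\ge3$. Divide $W$ into at most $N/3$ congruent triangles of diameter $O(N^{-1/2})$. Constant pieces approximate $\theta^*$ and $F$ with error $O(N^{-1/2})$. By optimality at $w$ and at $w'$,
\[
0\le\ip w{F(w')}-v(w)\le\ip{w-w'}{F(w')-F(w)}=O(\norm{w-w'}^2).
\]
Hence affine pieces approximate $v$ with error $O(N^{-1})$.

To use a single B\'ezier simplex, extend $\theta^*$ or $F$ to a square by composing it with the nearest point projection onto $W$. Apply Jackson's operator \cite[Chapter~7]{DL} in each variable. This gives a polynomial of degree at most $l$ in each variable, with error $O(1/(l+1))$. After the cosine substitution, the operator averages against a non-negative kernel, so the constant does not depend on the target dimension. The polynomial has $\binom{2l+2}2$ control points, and we take the largest $l$ for which this number is at most $N$.
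\end{proof}

\subsection{The entire Pareto set}\label{sec:width}
One could try to avoid Theorem~\ref{thm:sub} by cutting along curves or by changing the parametrization. The next lower bound concerns only the Pareto set, so it covers both possibilities.

\begin{theorem}\label{thm:width}
There are absolute constants $c,C>0$ such that the following hold whenever $0<\ep\le1$, $\delta>0$ and $\eta=\delta\sqrt\ep\le c$.
\begin{enumerate}
\item For some normalized dataset with $m\le C\eta^{-2}$ and $n\le C\eta^{-4}$, every linear subspace that comes within distance $\delta$ of each point of $X^*(\tilde f)$ has dimension at least $c/(\ep\delta^2)$. In particular, any family of B\'ezier simplices whose images together come within $\delta$ of each point of $X^*(\tilde f)$ has at least $c/(\ep\delta^2)$ control points.
\item For every normalized dataset, $X^*(\tilde f)$ is covered by at most $\dfrac C{\ep\delta^2}\log\dfrac n{\ep\delta}$ balls of radius $\delta$.
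\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
(1) Let $Q$ correspond to $1/4\le\mu\le1/2$ and $2\le\lambda\le3$. Define $\rho$ by $\sigma\rho\chi(0)=4\eta$. Since the bumps have disjoint supports, the triple with $\phi=\sigma\rho(\chi_1,\dots,\chi_K)$, $s=\mathbf 1$ and $\psi=0$ is admissible. Apply Proposition~\ref{prop} with $k=K$ and $h=\eta/C_1$. Its constants do not depend on $k$, so the dataset has the stated size. Let $\pi:\R^n\to\R^K$ be the projection onto the first $K$ coordinates, and let $e_1,\dots,e_K$ be the standard basis of $\R^K$. Then $\norm{\pi\theta(p_i)-4\eta e_i}\le\eta$.

Now replace $X$ by $\sqrt\ep X$. If $\theta$ is the old minimizer at $(\mu,\lambda)$, then $\theta/\sqrt\ep$ is the new minimizer at $(\sqrt\ep\mu,\ep\lambda)$. On $Q$ we have $\ep\lambda\ge\ep(1+\sqrt\ep\mu)$, so this pair comes from a weight. Thus $\pi X^*(\tilde f)$ comes within $\delta$ of each $4\delta e_i$.

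Let $E$ be a subspace as in the statement, and let $\Pi$ be the orthogonal projection of $\R^K$ onto $\pi E$. Then $\dist(4\delta e_i,\pi E)\le2\delta$, so $\norm{\Pi e_i}^2\ge3/4$. Therefore
\[
\dim E\ge\operatorname{tr}\Pi=\sum_{i=1}^K\norm{\Pi e_i}^2\ge\tfrac34K\asymp\eta^{-2}.
\]
For B\'ezier simplices, take $E$ to be the span of all the control points.

(2) Since the minimizer is $0$ when $w_1=0$ or $\mu\ge1$, it suffices to consider $0\le\mu\le1$ and $\lambda\ge\ep$. Set $\mu_0=\ep\delta/\sqrt n$. For $\mu\le\mu_0$, let $\theta$ and $\theta'$ be the minimizers at $(\mu,\lambda)$ and $(\mu_0,\lambda)$. Strong convexity gives $g_{\mu,\lambda}(\theta')\ge g_{\mu,\lambda}(\theta)+\frac\lambda2\norm{\theta-\theta'}^2$. Adding the symmetric inequality, as in \cite[Lemma~11]{MHI}, we get
\[
\lambda\norm{\theta-\theta'}^2\le\mu_0\abs{\theta-\theta'}\le\ep\delta\norm{\theta-\theta'} .
\]
Hence $\norm{\theta-\theta'}\le\delta$.

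By \eqref{eq:lip} applied to nearby points, for $\lambda\ge\ep$ the minimizer is $\ep^{-1/2}$-Lipschitz in $\log\mu$ and $2$-Lipschitz in $\lambda^{-1/2}$. Take a grid with step $\eta$ in $\log\mu\in[\log\mu_0,0]$ and step $\delta$ in $\lambda^{-1/2}\in(0,\ep^{-1/2}]$. It has $O(\eta^{-2}\log(1/\mu_0))$ points, and their minimizers come within $4\delta$ of each Pareto solution. Replacing $\delta$ by $\delta/4$ completes the proof.
\end{proof}

\subsection{Sample size and hyper-parameter search}
A \emph{sampling method} chooses weights $w\in W$, possibly adaptively and at random, and receives the training results $(\theta^*(w),\tilde f(\theta^*(w)))$. It has no other access to $X$. Let $L(w)=(1-\theta_1^*(w))^2$ be the validation error at the test observation $((1,0,\dots,0),1)$.

\begin{theorem}\label{thm:search}
Consider either of the following tasks, for small $\delta>0$.
\begin{enumerate}
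\item Output $\hat w\in W$ with $L(\hat w)\le\min_WL+\delta$.
\item Output a function that is uniformly within $\delta/2$ of $\theta_1^*$ on $W$.
\end{enumerate}
If a sampling method uses at most $N$ samples and succeeds with probability at least $1/2$ on every normalized dataset with five observations, then $N=\Omega(\delta^{-2})$. A fixed grid of $O(\delta^{-2})$ samples suffices for both tasks on all normalized datasets.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
The upper bound follows from Lemma~\ref{lem:lip}. For the lower bound we hide a bump, as is classical in Lipschitz optimization \cite[Section~1.1]{Nes}. The additional point is that no other coefficient may reveal its position.

Let $Q=p(W)$, $\sigma\rho\chi(0)=2\delta$ and $C_1h=\min\{\delta/4,\rho^2\}$. Apply Proposition~\ref{prop} with $k=1$, $s=1$ and $\psi=0$. Let $\mathcal D_0$ be the dataset for $\phi=0$, and $\mathcal D_i$ the dataset for $\phi=\sigma\rho\chi_i$. By (iii), $\mathcal D_i$ and $\mathcal D_0$ give identical training results at every $p\in Q\setminus Z_i$. By (i), for $\mathcal D_i$ we have
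\[
\abs{\theta_1(p_i)-2\delta}\le\delta/4,\qquad
\abs{\theta_1(p)}\le\delta/4\quad(p\in Q\setminus Z_i).
\]
For $\delta\le1/3$, the value of $L$ outside $Z_i$ exceeds its value at $p_i$ by at least
\[
(1-\delta/4)^2-(1-7\delta/4)^2=3\delta(1-\delta)>\delta .
\]
So a correct output in (1) must lie in $Z_i$. In (2), the functions $\theta_1$ for $\mathcal D_i$ and $\mathcal D_{i'}$ $(i\ne i')$ differ by at least $3\delta/2$ at $p_i$. In either task, a given output is therefore correct for at most one of $\mathcal D_1,\dots,\mathcal D_K$.

Fix the random choices and run the method on $\mathcal D_0$. Its samples meet at most $N$ discs. For every other disc $Z_i$, the run on $\mathcal D_i$ has the same output. Hence the method succeeds on at most $N+1$ of $\mathcal D_1,\dots,\mathcal D_K$. Averaging over the random choices gives $N+1\ge K/2\asymp\delta^{-2}$.
\end{proof}

\subsection{Discussion}
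These results show that the savings from subdivision expected in \cite{MHI} cannot be guaranteed for all datasets, beyond a constant factor on $W$ and a logarithmic factor for the entire Pareto set. They also bear on the observed difference between the Pareto set and front. In the worst case, the parametrization $\tilde f\circ\theta^*$ of the front is as hard to approximate as $\theta^*$. The better rate belongs to $v$, which records the supporting planes of the front.

Our datasets depend on the target accuracy and have many highly correlated predictors. For a fixed dataset, $\theta^*$ has finitely many rational pieces \cite{BKST}, and subdivision may well help on the data of \cite{MHI}. Theorem~\ref{thm:search} does not apply to methods that inspect $X$ or sample outside $W$.

\section{Conclusions}\label{sec:con}
On compact sets of positive weights, we have characterized the uniform limits of finitely many elastic net coefficients. They are all continuous mappings in general, and the sign-separated Lipschitz mappings when the responses are bounded. The construction gives sharp worst-case rates for B\'ezier simplex fitting and for sampling-based search on a fixed triangle in $\{0<w_2<w_1\}$.

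We leave open whether the logarithmic gap in Theorem~\ref{thm:width} can be closed for B\'ezier simplices, and whether fewer than $k+4$ observations suffice in Theorem~\ref{thm:main}.

\end{document}
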